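# Unitary Entangled Kernels: The Sharp Asymptotic Size of a Mixed Environment, and the Qubit Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entangled kernels are defined through an operator that couples outputs with features, but they are learned through Kraus operators. We ask how large the feature space must be to pass from Kraus operators back to a *unitary* coupling. Every kernel with $m$ features, $p$ outputs and Kraus rank at most $r$, where $m\le r\le mp$, has an exact complex unitary representation in dimension $(1+O((m/r)^{1/26}))\sqrt{mr}$. An explicit example shows that the leading constant 1 is optimal when $m$ and $r/m$ tend to infinity. It follows that the smallest mixed-state environment that implements every channel on a $d$-level system has dimension $(1+o(1))d^{3/2}$. For $d=2$ we prove that dimension three suffices, as conjectured by Terhal, Chuang, DiVincenzo, Grassl and Smolin (1999).

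## 1. Introduction

In learning problems with several outputs, an operator-valued kernel describes how the outputs interact (Micchelli and Pontil, 2005). To let this interaction depend on the inputs, Huusari and Kadri (2021) introduced the *entangled kernels*

$$K(x,z)=\operatorname{tr}_N\!\big(U\,(T\otimes\psi(x)\psi(z)^*)\,U^*\big).\tag{1}$$

Here $T\ge0$ acts on the $p$ outputs, $\psi$ is an $N$-dimensional feature map, and $U$ couples the two. They proved that such a kernel has a Choi–Kraus representation, and their algorithm learns the Kraus operators instead of $U$ and $T$.

It is natural to ask how far this representation theorem can be strengthened to an equivalence. If $U$ is an arbitrary matrix, the converse holds in the same feature space (Remark 2). A quantum implementation needs $U$ to be unitary, as in the quantum operator-valued kernels of Kadri et al. (2026). The feature space must then be enlarged, and the standard dilation uses up to $mp$ dimensions for $m$ features. That dilation takes $T$ of rank one, whereas (1) allows a mixed $T$. The amount that mixing saves is an old question about quantum channels (Lloyd, 1996; Terhal et al., 1999).

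We determine the worst-case cost asymptotically, including its leading constant. Our contributions are the following.

- For $p\ge3$ and $m\ge2$, with $a=m-\lceil m/p\rceil$, we construct kernels of every Kraus rank $r\in[2a,ap]$ that need $N\ge\sqrt{ar}$ (Theorem 4).
- We show that $N\le(1+O((m/r)^{1/26}))\sqrt{mr}$ suffices for every kernel of Kraus rank at most $r$, where $m\le r\le mp$ (Theorem 5). The representation is exact. The worst case is therefore $(1+o(1))m\sqrt p$ as $m,p\to\infty$.
- We prove that $N=3$ suffices when $m=p=2$ (Theorem 9). This settles the conjecture that every qubit channel can be implemented with a mixed qutrit.

Section 2 gives the background and Section 3 reviews earlier work. Section 4 defines the width of a kernel and proves the lower bound. Section 5 presents the upper bounds, and Section 6 concludes. The two longer proofs are in the appendices.

### 1.1 Notation

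Spaces are finite-dimensional and complex unless stated otherwise. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^*B)$ and $\|\cdot\|$ is the Frobenius norm. A matrix $W$ is a *contraction* if $W^*W\le I$ and an *isometry* if $W^*W=I$. The partial traces over the two factors of $\mathbb C^p\otimes\mathbb C^N$ are $\operatorname{tr}_p$ and $\operatorname{tr}_N$. Constants in $O(\cdot)$ are absolute.

## 2. Background

### 2.1 Quantum Channels

A channel from $\mathbb C^m$ to $\mathbb C^p$ is a map $\Lambda(X)=\sum_iM_iXM_i^*$ with $\sum_iM_i^*M_i=I_m$. The span of the Kraus operators $M_i$ depends only on $\Lambda$. Its dimension, the *Kraus rank*, is the least possible number of terms and is at most $mp$. The Kraus rank is at most $k$ exactly when $\Lambda(X)=\operatorname{tr}_k(VXV^*)$ for an isometry $V:\mathbb C^m\to\mathbb C^p\otimes\mathbb C^k$ (Choi, 1975; Watrous, 2018, Chapter 2).

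When $m=p=d$, a *mixed environment* of dimension $N$ for $\Lambda$ consists of a density matrix $\sigma$ on $\mathbb C^N$ and a unitary $U$ with
$$\Lambda(X)=\operatorname{tr}_N\big(U(X\otimes\sigma)U^*\big).$$
Both may depend on $\Lambda$. We write $D(d)$ for the least $N$ that suffices for every channel on $\mathbb C^d$.

### 2.2 Kernels in Choi–Kraus Form

We consider kernels
$$K(x,z)=\sum_iM_i\phi(x)\phi(z)^*M_i^*,\qquad \phi(x)\in\mathbb C^m,\quad M_i\in\mathbb C^{p\times m}.$$
We assume that the features span $\mathbb C^m$ and that $P=\sum_iM_i^*M_i$ is the identity. This loses nothing: restrict to the span of the features, then replace $\phi$ by $P^{1/2}\phi$ and $M_i$ by $M_iP^{-1/2}$ on the range of $P$. Thus $K(x,z)=\Lambda(\phi(x)\phi(z)^*)$ for a channel $\Lambda$, whose Kraus rank we call the Kraus rank of $K$.

## 3. Known Results on Mixed Environments

A pure environment gives $D(d)\le d^2$, and Lloyd (1996) conjectured that a mixed environment as large as the system suffices. Terhal et al. (1999) disproved this by showing $D(2)\ge3$. They implemented all Pauli channels with a qutrit, conjectured that a qutrit suffices for every qubit channel, and asked what happens in higher dimensions. Zalka and Rieffel (2002) gave counterexamples to Lloyd's conjecture in general dimension, using channels that send some pure states to pure states. Our lower bound uses an approximate form of that device.

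Better bounds are known for special channels. Dephasing needs a maximally mixed environment of dimension only about $\sqrt d$ (Boes et al., 2018). Bala, Parashar and Rana (2026) showed that a maximally mixed qutrit suffices for every *unital* qubit channel. If classical randomness is free, an ancilla of dimension $d$ always suffices (see Kotowski and Kotowski, 2026), but in our setting the randomness is part of the environment. The scale $\sqrt{mr}$ also appears in the decoupling theorem (Abeyesinghe et al., 2009), which gives approximate rather than exact statements.

Our proofs borrow three ideas:

- rank reduction at extreme points (Barvinok, 1995; Pataki, 1998);
- reweighting a few directions to make all leverage scores small (Cohen et al., 2015);
- bounding a rank through second-order optimality (Burer and Monteiro, 2005; Boumal et al., 2016).

## 4. Unitary Entangled Kernels

**Definition 1** (width). The width $w(K)$ is the least $N$ such that (1) holds for some map $\psi$ into $\mathbb C^N$, some density matrix $T$ on $\mathbb C^p$ and some unitary $U$ on $\mathbb C^p\otimes\mathbb C^N$.

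As in the learning algorithm of Huusari and Kadri, we do not exclude product operators $U$.

**Remark 2** (arbitrary couplings). Without unitarity, $N=m$ suffices. Pad the Kraus operators to a family $(M_{ti})_{t\le p,\,i\le m}$, and take $\psi=\phi$, $T=I/p$ and $U(e_t\otimes u)=\sqrt p\sum_iM_{ti}u\otimes e_i$.

An *orthogonal dilation* of $\Lambda$ of width $N$ consists of weights $\tau_1,\dots,\tau_s>0$ and isometries $V_t:\mathbb C^m\to\mathbb C^p\otimes\mathbb C^N$ such that
$$\Lambda(X)=\sum_{t=1}^s\tau_t\operatorname{tr}_N(V_tXV_t^*),\qquad V_{t'}^*V_t=0\quad(t'\ne t).\tag{2}$$

**Lemma 3** (reduction to orthogonal dilations).

1. A unitary representation of $K$ of width $N$ gives an orthogonal dilation of width $N$. The converse holds if $s\le p$ and $N\ge m$.
2. For $m=p$, a mixed environment of dimension $N$ exists if and only if an orthogonal dilation of width $N$ does.

In both cases the $\tau_t$ are the nonzero eigenvalues of the state.

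*Proof.* Taking the trace in (1) gives $\psi(z)^*\psi(x)=\phi(z)^*\phi(x)$, so $\psi=J\phi$ for an isometry $J$. Write $T=\sum_t\tau_tf_tf_t^*$ with orthonormal $f_t$, and set $V_tu=U(f_t\otimes Ju)$. Then (2) holds, because the matrices $\phi(x)\phi(z)^*$ span $\mathbb C^{m\times m}$. Conversely, choose an isometry $J:\mathbb C^m\to\mathbb C^N$ and extend $e_t\otimes Ju\mapsto V_tu$ to a unitary.

The second part is the same with $V_tu=U(u\otimes f_t)$, where the $f_t$ are eigenvectors of $\sigma$. For its converse, note that orthogonality forces $s\le N$. ∎

In the following example, a few features force every $V_t$ to send the remaining features almost entirely to one output.

**Theorem 4** (lower bound). *Let $p\ge3$, $m\ge2$ and $a=m-\lceil m/p\rceil$. For every integer $r\in[2a,ap]$ there is a channel from $\mathbb C^m$ to $\mathbb C^p$, with real Kraus operators and Kraus rank $r$, whose orthogonal dilations all have width at least $\sqrt{ar}$. The associated kernel with $\phi(x)=x$ has $w(K)\ge\sqrt{ar}$.*

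*Proof.* Take orthonormal bases $u_1,\dots,u_a,v_1,\dots,v_{m-a}$ of the features and $e_0,\dots,e_{p-1}$ of the outputs. Since $m-a\le a\le(m-a)(p-1)$, we can divide $\{1,\dots,a\}$ into $m-a$ nonempty groups of sizes $n_g\le p-1$. Let $i$ lie in group $g(i)$, at position $\gamma(i)\ge1$. Choose integers $1\le d_i\le p-1$ with sum $r-a$, and let $0<\eta<1/(ar)$. Define
$$A_i=\sqrt{1-\eta}\;e_0u_i^*+n_{g(i)}^{-1/2}\,e_{\gamma(i)}v_{g(i)}^*,\qquad B_{il}=\sqrt{\eta/d_i}\;e_lu_i^*\quad(1\le l\le d_i).$$
These $r$ matrices are linearly independent, and $\sum A_i^*A_i+\sum B_{il}^*B_{il}=I$.

Every $M=\sum c_iA_i+\sum c_{il}B_{il}$ satisfies
$$\sum_i|e_0^*Mu_i|^2=(1-\eta)\sum_i|c_i|^2=(1-\eta)\sum_gn_g\|Mv_g\|^2.\tag{3}$$
Given a dilation (2), the $sN$ matrices $\sqrt{\tau_t}(I\otimes f_l^*)V_t$, with $(f_l)$ an orthonormal basis of $\mathbb C^N$, are Kraus operators of $\Lambda$. Hence $sN\ge r$, and each of them satisfies (3). Summing (3) over $l$ gives, for every $t$,
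$$\sum_i\|(e_0^*\otimes I)V_tu_i\|^2=(1-\eta)\sum_gn_g=(1-\eta)a.$$
The vectors $V_tu_i$ are orthonormal and $e_0\otimes\mathbb C^N$ has dimension $N$. Therefore $s(1-\eta)a\le N$. It follows that $N^2\ge(1-\eta)ar>ar-1$, so $N^2\ge ar$. ∎

## 5. Representations of Optimal Width

### 5.1 The Matching Upper Bound

**Theorem 5** (upper bound). *There is an absolute constant $C$ with the following property. Let $m\le r\le mp$. Every channel from $\mathbb C^m$ to $\mathbb C^p$ of Kraus rank at most $r$ has an orthogonal dilation with $s\le p$ equal weights and width*
$$m\le N\le\big(1+C(m/r)^{1/26}\big)\sqrt{mr}.$$
*The same upper bound holds for $w(K)$, for every kernel with $m$ features, $p$ outputs and Kraus rank at most $r$.*

**Corollary 6** (worst-case size). *The largest width of a kernel with $m$ features, $p$ outputs and Kraus rank at most $r\le mp$ is $(1+o(1))\sqrt{mr}$ as $m\to\infty$ and $r/m\to\infty$. For $d\ge3$,*
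$$(d-1)\sqrt d\;\le\;D(d)\;\le\;\big(1+Cd^{-1/26}\big)\,d^{3/2}.$$

*Proof.* Apply Theorem 5, and Theorem 4 with rank $\min(r,ap)\ge ra/m$. In the stated limit $p\to\infty$, so $a/m\to1$. For $m=p=d$ we have $a=d-1$. ∎

The proof of Theorem 5 first splits the channel and then makes the pieces orthogonal. The splitting is a weak form of a decomposition conjectured by Audenaert and Ruskai (Ruskai, 2007), and follows from standard rank reduction.

**Lemma 7** (splitting). *A channel on $m$ input dimensions with Kraus rank at most $r$ is the average of $s$ channels of Kraus rank at most $r/s+3m(1-1/s)$.*

*Proof.* Write $\Lambda(X)=\operatorname{tr}_r(VXV^*)$ and let $0<\theta<1$. Consider the matrices $0\le Z\le I_r$ with $V^*(I\otimes Z)V=\theta I_m$ and $\operatorname{tr}Z=\theta r$. This compact convex set contains $\theta I$. Let $Z$ be an extreme point, with $f$ eigenvalues in $(0,1)$.

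If $f^2>m^2+1$, some nonzero Hermitian perturbation on these eigenvectors would preserve all the equations. So $f\le m$. The maps $(I\otimes Z^{1/2})V$ and $(I\otimes(I-Z)^{1/2})V$ then give $\Lambda=\theta\Lambda'+(1-\theta)\Lambda''$, with Kraus ranks at most $\theta r+m$ and $(1-\theta)r+m$.

Now use induction on $s$, the case $s=1$ being trivial. Take $\theta=\lfloor s/2\rfloor/s$. For $s'\in\{\lfloor s/2\rfloor,\lceil s/2\rceil\}$, the final ranks are at most $r/s+m/s'+3m(1-1/s')$. This is within the claimed bound because $s'\le2s/3$. ∎

The second step is our main technical result.

**Theorem 8** (simultaneous embedding). *There is an absolute constant $s_0$ such that the following holds for $s\ge s_0$, $m\ge1$ and $k=sm$. For distinct $t,t'\le s$, let $\mathcal C_{t't}\subseteq\mathbb C^{k\times k}$ be subspaces of dimension at most $m^2$, with $\mathcal C_{tt'}=\mathcal C_{t't}^*$. Then there are $N\le(1+32s^{-1/13})k$ and isometries $W_1,\dots,W_s\in\mathbb C^{N\times k}$ such that $W_{t'}^*W_t\perp\mathcal C_{t't}$ for all $t\neq t'$.*

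There are two separate reasons why $sm$ dimensions can be necessary. Each isometry occupies $sm$ dimensions, and the constraints can force $s$ subspaces of dimension $m$ to be mutually orthogonal. The theorem shows that the same dimensions can serve both purposes, however badly conditioned the constraints are. This is what gives the constant 1. The proof is in Appendix A.

*Proof of Theorem 5.* Let $q=\sqrt{r/m}$. If $q<\max(s_0,3)$, take $s=1$ and $N=r$, which is allowed for large $C$.

Otherwise let $s=\lceil q\rceil+2$. Then $s\le q^2\le p$ and $r/s+3m\le sm=k$. By Lemma 7,
$$\Lambda(X)=\frac1s\sum_t\operatorname{tr}_k(V_tXV_t^*)$$
for isometries $V_t:\mathbb C^m\to\mathbb C^p\otimes\mathbb C^k$. Apply Theorem 8 to
$$\mathcal C_{t't}=\{\operatorname{tr}_p(V_{t'}YV_t^*):Y\in\mathbb C^{m\times m}\}.$$
We have $\langle\operatorname{tr}_p(V_{t'}YV_t^*),Z\rangle=\langle Y,V_{t'}^*(I\otimes Z)V_t\rangle$. Hence the isometries $(I\otimes W_t)V_t$ have orthogonal ranges, and they define the same channels as the $V_t$. Their width is at most $(1+32q^{-1/13})(q+3)m$, as required. ∎

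### 5.2 Two Features and Two Outputs

**Theorem 9** (a qutrit suffices). *Every channel on $\mathbb C^2$ has a mixed environment of dimension three whose state has rank at most two. Every kernel with $m=p=2$ has $w(K)\le3$.*

Terhal et al. (1999) proved that the channel $X\mapsto xX+\frac{1-x}2(\sigma_1X\sigma_1+\sigma_2X\sigma_2)$, where $0<x<1$ and the $\sigma_i$ are Pauli matrices, has no environment of dimension two. So Theorem 9 is optimal and $D(2)=3$. The bound on the rank of the state confirms a further observation from their numerical work. The proof is topological and is given in Appendix B.

## 6. Conclusion

The Choi–Kraus representation of entangled kernels can be reversed with a unitary coupling, at a worst-case cost of $(1+o(1))m\sqrt p$ feature dimensions as $m,p\to\infty$. Limiting the Kraus rank to $r\gg m$ during learning reduces this to $(1+o(1))\sqrt{mr}$.

Several questions remain open. We have not optimized the exponent $1/26$ or determined $D(d)$ exactly for $d\ge3$. Our upper bounds use complex unitaries, and they prove existence without giving an efficient construction.

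## Appendix A. Proof of Theorem 8 (Simultaneous Embedding)

Throughout this appendix,
$$k=sm,\quad\varepsilon=s^{-1/13},\quad\mu=s^{-1/2},\quad\ell=\log(1+s),\quad b=\lceil\varepsilon k\rceil,\quad j=\lfloor\mu k\rfloor.$$
We take $s$ larger than an absolute constant. Then $\varepsilon k\le b\le2\varepsilon k\le k/2$, and $\mu\ell/\varepsilon^6$ is as small as we need.

We use three notions.

- The *leverage* of a matrix subspace $\mathcal C$ with orthonormal basis $(C_\alpha)$ is $\operatorname{Lev}(\mathcal C)=\sum_\alpha C_\alpha^*C_\alpha$. It is independent of the basis, increases with $\mathcal C$, and has trace $\dim\mathcal C$.
- The *defect* of a contraction is $\operatorname{def}W=\operatorname{rank}(I-W^*W)$. Appending that many rows turns $W$ into an isometry.
- A *cost* is a form $Q(W)=\sum_i|\langle B_i,W\rangle|^2$. Its trace is $\operatorname{tr}Q=\sum_i\|B_i\|^2$.

We split each copy of $\mathbb C^k$ into a low-rank *core* and a *bulk* on which the constraints have small leverage. Each core will need $m$ new dimensions. The bulks will reuse these dimensions and need only $O(\varepsilon m)$ new ones on average.

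### A.1 Three Lemmas

**Lemma 10** (flattening). *There are matrices $0\le Z_t\le I_k$ with $\operatorname{rank}(I-Z_t)\le j$ such that, for every $t$,*
$$\sum_{t'\ne t}\Big[\operatorname{Lev}\big(Z_{t'}^{1/2}\mathcal C_{t't}Z_t^{1/2}\big)+\operatorname{Lev}\big((I-Z_{t'})^{1/2}\mathcal C_{t't}Z_t^{1/2}\big)\Big]\le2\mu k\,I.\tag{4}$$

*Proof.* For $\kappa>0$, let $L_t^\kappa(Z)$ be the left side of (4) with every $Y^{1/2}$ replaced by $(Y+\kappa I)^{1/2}$. These factors are invertible, so $L_t^\kappa$ is continuous in $Z=(Z_1,\dots,Z_s)$. Its trace is at most $2sm^2=2\mu^2k^2$.

Apply Brouwer's theorem to the map that sends each $Z_t$ to the Euclidean projection of $Z_t+2\mu kI-L_t^\kappa(Z)$ onto $\{0\le Y\le I\}$. At a fixed point, $Z_t$ maximizes $\langle2\mu kI-L_t^\kappa(Z),Y\rangle$ over that set.

Let $\kappa\to0$ along a sequence for which the fixed points and all the subspaces converge, and let $L_t$ be the limit of $L_t^\kappa$. The maximizing property persists. Hence $Z_t$ is the identity on the eigenspaces of $L_t$ below $2\mu k$, and zero on those above $2\mu k$. The trace bound gives $\operatorname{rank}(I-Z_t)\le\mu k$.

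Each subspace in (4) is contained in the corresponding limit subspace, so the left side of (4) is at most $L_t$. It is also supported on the range of $Z_t$, where $L_t\le2\mu kI$. ∎

The next lemma is rank reduction with control of a cost, in the spirit of partial colouring (Lovett and Meka, 2015).

**Lemma 11** (arbitrary constraints). *Let $n\ge h$, let $\mathcal C\subseteq\mathbb C^{n\times h}$ be a subspace, let $Q$ be a cost, and let $\theta>0$. There is a contraction $W\perp\mathcal C$ with*
$$(n-h-\theta)\operatorname{def}W\le\dim\mathcal C+\theta m,\qquad Q(W)\le\theta^{-1}\log(1+h/m)\operatorname{tr}Q.$$

*Proof.* We may assume $Q\neq0$ and rescale so that $\operatorname{tr}Q=\theta$. Minimize $Q(W)+\log(m+h-\|W\|^2)$ over contractions $W\perp\mathcal C$. Comparison with $W=0$ gives the cost bound.

Let $J$ be the range of $I-W^*W$ and let $\delta=\dim J$. Consider the matrices $D\perp\mathcal C$ that vanish on $J^\perp$ and have range orthogonal to $WJ^\perp$. They form a space $\mathcal D$ of dimension at least $\delta(n-h)-\dim\mathcal C$.

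For such $D$, the matrix $W+zD$ is a contraction for small real $z$. The second derivative at $z=0$ is nonnegative and $h-\|W\|^2\le\delta$, so $Q(D)\ge\|D\|^2/(m+\delta)$. Summing over an orthonormal basis of $\mathcal D$ gives $\dim\mathcal D\le\theta(m+\delta)$. ∎

With $2mk$ constraints and about $\varepsilon k$ spare rows, Lemma 11 leaves a defect $O(m/\varepsilon)$. Small leverage improves this to $O(\varepsilon m)$.

**Lemma 12** (constraints of small leverage). *Let $\mathcal C=\mathcal C_0+\mathcal C_1\subseteq\mathbb C^{(k+2b)\times k}$ have dimension at most $2mk$, and suppose $\operatorname{Lev}(\mathcal C_1)\le4\mu kI$. For every cost $Q$ there is a contraction $W\perp\mathcal C$ with*
$$\operatorname{def}W\le\frac{2\dim\mathcal C_0}{b}+25\varepsilon m,\qquad Q(W)\le\frac{7\ell}{\varepsilon^3k}\operatorname{tr}Q.$$

*Proof.* We may assume $\operatorname{tr}Q=\varepsilon^2mk$. Put $n=k+2b\le2k$ and $\rho=b/n\ge\varepsilon/2$. Let $(C_\alpha)$ be an orthonormal basis of $\mathcal C_1$. Define $\Theta D=(\langle C_\alpha,D\rangle)_\alpha$, a map of operator norm at most one.

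*Step 1: rows reserved for corrections.* Let $P$ be a uniformly random orthogonal projection of rank $b$ on $\mathbb C^n$. By unitary invariance, the covariance of $P-\rho I$ is a scalar on the traceless Hermitian matrices. So for every matrix $Y$,
$$\mathbb E\,|\operatorname{tr}((P-\rho I)Y)|^2\le\frac{n\rho(1-\rho)}{n^2-1}\|Y\|^2\le\frac{\|Y\|^2}{n}.$$
Also $\sum_{\alpha,\beta}\|C_\beta C_\alpha^*\|^2=\operatorname{tr}(\operatorname{Lev}(\mathcal C_1)^2)\le8\mu mk^2$. We can therefore fix $P$, acting on matrices from the left, such that
$$\|\Theta P\Theta^*-\rho I\|^2\le8\mu mk.\tag{5}$$

*Step 2: an optimization problem.* Let
$$f(W)=Q(W)+\|PW\|^2+(k-\|W\|^2).$$
Apply Lemma 11 in the row space $\ker P$, with $\theta=b/2$. It gives a contraction $W_0\perp\mathcal C$ with $PW_0=0$, $\operatorname{def}W_0\le5m/\varepsilon$ and $Q(W_0)\le2\varepsilon m\ell$. Thus $f(W_0)\le6m\ell/\varepsilon$.

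For $\tau>0$, let $W$ minimize $f(W)-\tau\log\det(I-W^*W)$ over strict contractions $W\perp\mathcal C$. Comparison with $(1-\tau)W_0$ shows that, for all small $\tau$,
$$f(W)\le7m\ell/\varepsilon.\tag{6}$$
Put $\Delta=I-W^*W$ and $H=\tau\Delta^{-1}-I\ge-I$. Stationarity under scaling of $W$ gives $\tau\operatorname{tr}(\Delta^{-1}W^*W)\le\|W\|^2\le k$. Hence $\operatorname{tr}H\le\tau k\le m$ for small $\tau$.

If $D\perp\mathcal C$ and $W^*D+D^*W=0$, then $(W+zD)^*(W+zD)=W^*W+z^2D^*D$ for real $z$. Minimality gives
$$Q(D)+\|PD\|^2+\operatorname{tr}(HD^*D)\ge0.\tag{7}$$

*Step 3: $H$ has few large eigenvalues.* Choose a $b$-dimensional subspace $\mathcal R\subseteq\mathbb C^n$ orthogonal to the ranges of $P$ and $W$. For a subspace $J\subseteq\mathbb C^k$, let $\mathcal D(J)$ consist of the matrices that vanish on $J^\perp$ and have range in $\mathcal R$. Write $H=H_+-H_-$ for the positive and negative parts.

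On $\mathcal D(\operatorname{ran}H_-)$, the form $-\operatorname{tr}(HD^*D)$ has trace $b\operatorname{tr}H_-$ and eigenvalues at most one. By (7), it is bounded by $Q$ on a subspace of codimension at most $2mk$. Hence $b\operatorname{tr}H_-\le2mk+\operatorname{tr}Q$. This gives $\operatorname{tr}H_-\le3m/\varepsilon$, and then $\operatorname{tr}H_+\le4m/\varepsilon$.

The span $J_+$ of the eigenvectors of $H$ with eigenvalue above $4/\varepsilon^3$ therefore has dimension at most $\varepsilon^2m$.

*Step 4: most constraints can be corrected by a rotation.* For a coefficient vector $u$, let $E=P\Theta^*u$ and
$$Su=(EW^*-WE^*)W.$$
The map $S$ is real-linear, $\|Su\|\le2\|u\|$, and $W^*(Su)+(Su)^*W=0$. Moreover,
$$\Theta Su-\rho u=(\Theta P\Theta^*-\rho I)u-\Theta(E\Delta)-\Theta(WE^*W).$$
We bound the squared Hilbert–Schmidt norms of the three maps on the right.

- The first is bounded by (5).
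- The second is at most $\sum_\alpha\|C_\alpha\Delta\|^2\le4\mu k\operatorname{tr}\Delta$.
- The third map is antilinear, with $\alpha$-th coordinate $\langle u,\Theta(PWC_\alpha^*W)\rangle$. Its squared norm is at most $\sum_\alpha\|PWC_\alpha^*\|^2\le4\mu k\|PW\|^2$.

By (6), the real-linear map $\Theta S-\rho I$ has squared Hilbert–Schmidt norm $O(\mu\ell mk/\varepsilon)$. So at most $O(\mu\ell mk/\varepsilon^3)\le\varepsilon^2mk$ of its singular values exceed $\varepsilon/4$. There is thus a real subspace $\mathcal U$ of codimension at most $\varepsilon^2mk$ on which $\|\Theta Su\|\ge\varepsilon\|u\|/4$. Its image $\Theta S\,\mathcal U$ has the same codimension.

*Step 5: the defect.* Let $J$ be the span of the eigenvectors of $H$ with eigenvalue at most $-1/2$, and let $\delta=\dim J$. The form $\|\Theta D\|^2$ has trace at most $4\mu k\delta$ on $\mathcal D(J)$, a space of complex dimension $b\delta$. Hence $\|\Theta D_1\|^2\le(8\mu/\varepsilon)\|D_1\|^2$ on a subspace of $\mathcal D(J)$ of real dimension at least $b\delta$.

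Within that subspace, require $\Theta D_1\in\Theta S\,\mathcal U$. Let $u\in\mathcal U$ be the unique solution of $\Theta Su=-\Theta D_1$, and put $D=D_1+Su$. Then $D\perp\mathcal C_1$, and $D$ depends real-linearly on $D_1$. Require also that

- $D\perp\mathcal C_0$;
- $D$ vanishes on $J_+$;
- $D$ is orthogonal to the eigenvectors of $Q$ with eigenvalue above $1/10$.

Altogether we have imposed at most $2\dim\mathcal C_0+(1+4+20)\varepsilon^2mk$ real linear conditions.

If $b\delta$ exceeded this number, we could choose such a $D_1$ with $\|D_1\|=1$. Then $\zeta=\|Su\|$ satisfies $\zeta^2\le512\mu/\varepsilon^3$. Inequality (7) applies to $D$, but its left side is at most
$$\frac{(1+\zeta)^2}{10}+\zeta^2-\frac{(1-\zeta)^2}{2}+\frac{4\zeta^2}{\varepsilon^3},$$
which is negative because $\mu/\varepsilon^6$ is small. Therefore $\delta\le2\dim\mathcal C_0/b+25\varepsilon m$.

On $J^\perp$ we have $\Delta\le2\tau I$. A limit point of $W$ as $\tau\to0$ thus has the stated defect, and (6) gives the stated cost. ∎

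### A.2 Proof of Theorem 8

*Cores and bulks.* Take $Z_t$ from Lemma 10. To each index $t$ attach two *parts*, a core $t^0$ and a bulk $t^1$. Choose $R_{t^0}\in\mathbb C^{j\times k}$ with $R_{t^0}^*R_{t^0}=I-Z_t$, and put $R_{t^1}=Z_t^{1/2}$. For a part $x$ of $t'$ and a part $y$ of $t\ne t'$, let $\mathcal C_{xy}=R_x\mathcal C_{t't}R_y^*$.

We will construct isometries $E_x$ into a common space, defined on $\mathbb C^j$ for cores and on $\mathbb C^k$ for bulks, such that
$$E_{t^0}^*E_{t^1}=0,\qquad E_x^*E_y\perp\mathcal C_{xy}\ \text{ for parts of different indices}.\tag{8}$$
The matrices $W_t=E_{t^0}R_{t^0}+E_{t^1}R_{t^1}$ are then isometries that satisfy the required constraints.

We proceed in the order $1^0,\dots,s^0,1^1,\dots,s^1$. For each part $y$ we choose a contraction $W$ and complete it to $E_y$ using unused coordinates. Thus $E_x^*E_y=E_x^*W$ for every earlier part $x$.

*The costs.* Let $\mathcal P_t$ be the set of parts that precede $t^1$, other than $t^0$. For $x\in\mathcal P_t$, let $(C_\alpha^{x,t})$ be an orthonormal basis of $\mathcal C_{xt^1}$. The constraints on the bulk $t^1$ will be the matrices $E_xC_\alpha^{x,t}$, of which there are at most $2sm^2=2mk$. To keep them nearly orthonormal, we control
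$$g_t=\sum_{x\ne y\in\mathcal P_t}\sum_{\alpha,\beta}\big|\langle E_xC_\alpha^{x,t},E_yC_\beta^{y,t}\rangle\big|^2,\qquad h_t=\sum_{x\in\mathcal P_t}\sum_\alpha\|E_{t^0}^*E_xC_\alpha^{x,t}\|^2.$$

The quantity $\sum_t(g_t+h_t)$ is a sum of terms $|\langle B,E_x^*E_y\rangle|^2$, in which $x$ precedes $y$ and $B$ is known in advance. For $g_t$, the matrices $B$ are the products $C_\alpha^{x,t}(C_\beta^{y,t})^*$ or their adjoints. By (4), their squared norms sum to at most $2\mu k\cdot2mk$. For $h_t$, the squared norms sum to at most $j\cdot2mk$. Over all $t$, we obtain $\sum\|B\|^2\le6\mu k^3$.

When constructing $E_y$, we use the cost $Q(W)=\sum|\langle E_xB,W\rangle|^2$, summed over the terms whose later part is $y$. Every step below achieves $Q(W)\le7\ell\operatorname{tr}Q/(\varepsilon^3k)$. Consequently
$$\sum_t(g_t+h_t)\le42\mu\ell k^2/\varepsilon^3.\tag{9}$$

*Embedding the cores.* For $t^0$, apply Lemma 11 in the first $j+2b+(t-1)m$ coordinates, with $h=j$ and $\theta=b$. There are at most $(t-1)m^2$ constraints, so the defect is at most $m$. The cost is at most $\ell\operatorname{tr}Q/b$. Complete the isometry in the next $m$ coordinates. All cores then lie in $\mathbb C^{n_0}$, where $n_0=k+j+2b$.

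*Embedding the bulks.* Let $\Pi_t$ be the projection onto the orthogonal complement of $\operatorname{ran}E_{t^0}$ in $\mathbb C^{n_0}$, a space of dimension $k+2b$. We seek a contraction into this space that is orthogonal to all $G_{x\alpha}=\Pi_tE_xC_\alpha^{x,t}$ with $x\in\mathcal P_t$. This ensures (8).

By (4), $\sum G_{x\alpha}^*G_{x\alpha}\le2\mu kI$. Diagonalizing the Gram matrix of the $G_{x\alpha}$ replaces them by an orthogonal family with the same span and the same value of $\sum G^*G$. Let $\mathcal C_1$ be spanned by the members of squared norm at least $1/2$, and $\mathcal C_0$ by the others. Then $\operatorname{Lev}(\mathcal C_1)\le4\mu kI$, so Lemma 12 gives a contraction $W$. Write $\Delta_t=I-W^*W$ and $\delta_t=\operatorname{def}W$, and complete $W$ in $\delta_t$ new coordinates.

*Counting dimensions.* The Gram matrix of the $G_{x\alpha}$ equals $I+O-\Gamma$. Here $\|O\|^2=g_t$, and $\Gamma\ge0$ is the Gram matrix of the components removed by $\Pi_t$. Its trace is $h_t+e_t$, where
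$$e_t=\sum_{t'<t}\sum_\alpha\big\|\Delta_{t'}^{1/2}C_\alpha^{(t')^1,t}\big\|^2$$
accounts for the coordinates beyond $n_0$.

At most $16g_t$ eigenvalues of $O$ lie below $-1/4$, and at most $4(h_t+e_t)$ eigenvalues of $\Gamma$ exceed $1/4$. So at step $t$ we have $\dim\mathcal C_0\le16g_t+4h_t+4e_t$.

Since $\mathcal C_{xy}^*=\mathcal C_{yx}$, inequality (4) at the index $t'$ gives $\sum_te_t\le2\mu k\sum_{t'}\delta_{t'}$. Lemma 12 and (9) now yield
$$\sum_t\delta_t\le O\big(\mu\ell k/\varepsilon^4\big)+\frac{16\mu}{\varepsilon}\sum_t\delta_t+25\varepsilon k.$$
For large $s$ this implies $\sum_t\delta_t\le27\varepsilon k$. The total dimension is
$$N=k+j+2b+\sum_t\delta_t\le(1+32\varepsilon)k.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 9 (A Qutrit Suffices)

By Lemma 3, we need an orthogonal dilation of width three with $s\le2$. If the Kraus rank is at most three, take $s=1$. Otherwise let $M_1,\dots,M_4$ be linearly independent Kraus operators, and put $M(c)=\sum_ic_iM_i$.

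For a matrix in $SU(4)$ with columns $a_1,a_2,b_1,b_2$, the operators $A_i=M(a_i)$ and $B_i=M(b_i)$ are again Kraus operators of the channel. We look for columns such that

1. $A_1^*A_1+A_2^*A_2=\tau I$ for some $\tau$;
2. the four matrices $A_i^*B_l$ are linearly dependent.

*These conditions suffice.* The $A_i$ and $B_l$ are nonzero, so $0<\tau<1$. Choose $Z\in\mathbb C^{2\times2}$ of operator norm one with $\sum Z_{il}A_i^*B_l=0$. The matrix $I-Z^*Z$ has rank at most one, so appending one row to $Z$ gives an isometry $W\in\mathbb C^{3\times2}$. Set
$$V_1=\tau^{-1/2}\sum_{i=1}^2A_i\otimes e_i,\qquad V_2=(1-\tau)^{-1/2}\sum_{l=1}^2B_l\otimes We_l.$$
These are isometries into $\mathbb C^2\otimes\mathbb C^3$ with $V_1^*V_2=0$. They dilate the channel with weights $\tau$ and $1-\tau$.

*The second condition.* Let $g$ be the determinant of the $4\times4$ matrix with columns $\operatorname{vec}(A_i^*B_l)$. Changing the bases $(a_1,a_2)$ and $(b_1,b_2)$ by unitaries $h,h'$ with $\det h\det h'=1$ multiplies $g$ by
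$$\overline{\det h}^{\,2}(\det h')^2=(\det h)^{-4}.$$
Hence $g$ is a continuous function of the unit decomposable bivector $\xi=a_1\wedge a_2$, and
$$g(e^{i\theta}\xi)=e^{-4i\theta}g(\xi).\tag{10}$$

*The first condition.* Define Hermitian matrices $F_1,F_2,F_3$ by $c^*F_\nu c=\operatorname{tr}(\sigma_\nu M(c)^*M(c))$. They are traceless because $\sum M_i^*M_i=I$. Condition 1 says that $a_1^*F_\nu a_1+a_2^*F_\nu a_2=0$ for $\nu=1,2,3$.

We use the classical action of $SU(4)$ on $\mathbb R^6$. Write $e_{il}=e_i\wedge e_l$. For $(\omega,\omega')$ equal to $(e_{12},e_{34})$, $(e_{13},e_{42})$ and $(e_{14},e_{23})$, take the vectors $(\omega+\omega')/\sqrt2$ and $i(\omega-\omega')/\sqrt2$. This basis of $\bigwedge^2\mathbb C^4$ is orthonormal both for the Hermitian product and for the bilinear form $\xi\wedge\xi'$. The group $SU(4)$ preserves both forms, so it acts by real orthogonal matrices. In particular, $iF_\nu$ acts by a real skew-symmetric matrix $\Omega_\nu$.

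A bivector is decomposable exactly when $\xi\wedge\xi=0$. The unit decomposable bivectors are therefore $\xi=(u+iv)/\sqrt2$ with $u,v\in\mathbb R^6$ orthonormal. For these,
$$a_1^*F_\nu a_1+a_2^*F_\nu a_2=-i\,\xi^*\Omega_\nu\xi=u^\top\Omega_\nu v.$$
The solutions of condition 1 thus form the compact set
$$\mathcal Z=\{(u,v)\in S^5\times S^5:\ v\perp u,\ \Omega_1u,\ \Omega_2u,\ \Omega_3u\}.$$
Its fibre $\mathcal Z_u$ over each $u\in S^5$ is a sphere of dimension at least one.

*The two conditions have a common solution.* Suppose that $g$ has no zero on $\mathcal Z$. Call $u$ *good* if $g$ has a continuous logarithm on $\mathcal Z_u$.

- The good points form an open set. Extend a logarithm on $\mathcal Z_u$ to a continuous function $L$ on $\mathcal Z$. Near $\mathcal Z_u$, the function $ge^{-L}$ is close to one, so $g$ has a logarithm there. By compactness, this neighbourhood contains all nearby fibres.
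- The other points also form an open set. At such a point the fibre is a circle on which $g$ has nonzero winding number. The vectors $u,\Omega_1u,\Omega_2u,\Omega_3u$ are then independent. Nearby fibres form a continuous family of circles with the same winding number.
- A good point exists. The Pfaffian of $\sum_\nu c_\nu\Omega_\nu$ is a real cubic form in $c$, so it vanishes at some $c\neq0$. For a unit vector $u$ in the kernel of that matrix, the three vectors $\Omega_\nu u$ are dependent. The fibre then has dimension at least two and is simply connected.

Since $S^5$ is connected, every point is good. We obtain logarithms of $g$ over the members of an open cover of $S^5$. The fibres are connected, so on each overlap two logarithms differ by a locally constant function of $u$ with values in $2\pi i\mathbb Z$. Because $H^1(S^5;\mathbb Z)=0$, they can be adjusted to form one continuous logarithm on $\mathcal Z$.

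However, for $\xi\in\mathcal Z$ the loop $\theta\mapsto e^{i\theta}\xi$ stays in $\mathcal Z$. By (10), $g$ has winding number $-4$ along it. This is a contradiction, so $g$ has a zero on $\mathcal Z$, and both conditions hold there. ∎
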